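# Contour Learning Beyond Pairs: The Least Order of an Exhaustive U-Statistic under Ellipticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple contour regression, like most global dimension reduction methods, averages a matrix-valued kernel over a few observations at a time and reads the central subspace from the extreme eigenvectors. We ask how many responses such a kernel must involve to be exhaustive for all continuous elliptical predictors, with no coverage assumption. Kernels are polynomially bounded and fixed in advance, but may depend on the number of predictors $p$ and the structural dimension $q<p$. For $p>2q$ the answer is exactly $2q$. For $p<2q$ no finite number suffices. For $p=2q$ at least $2q$ are needed, and we leave open whether any finite number suffices. The lower bounds already hold for normal errors, bounded smooth regression functions, and predictor densities arbitrarily close to the normal, although two responses are known to suffice under exact normality. Versions with two-valued regression functions hold when the kernel also depends on the marginal law of the response. Without ellipticity, no fixed kernel of finite order is exhaustive, even for $q=1$.

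## 1 Introduction and Background

Consider a real response $Y$ and a predictor $X\in\mathbb R^p$. A subspace $S$, with orthogonal projection $P_S$, is a *dimension reduction subspace* if $Y\perp\!\!\!\perp X\mid P_SX$. When the intersection of all such subspaces is again one, it is called the *central subspace* $\mathcal S_{Y|X}$, and its dimension $q$ is the *structural dimension* (Cook, 1998). A method is *exhaustive* if its population version returns this whole space.

Ordinary least squares (OLS), sliced inverse regression (SIR; Li, 1991), principal Hessian directions (PHD; Li, 1992) and sliced average variance estimation (SAVE; Cook and Weisberg, 1991) each require only one spectral decomposition, but they can miss directions. Li, Zha and Chiaromonte (2004, 2005) introduced contour regression to obtain exhaustiveness from an equally simple calculation. They average $(X-\tilde X)(X-\tilde X)^T$ over selected pairs of observations and retain the eigenvectors with the $q$ smallest eigenvalues. Simple contour regression (SCR) selects pairs with close responses. General contour regression (GCR) selects pairs along whose connecting line the response varies little.

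Their exhaustiveness theorems require an elliptical predictor and an inequality: the averaged matrix must be larger in every irrelevant direction than in any relevant one. This is Assumption 3.1 of the 2004 paper, where the threshold for selecting pairs is allowed to depend on the regression. It is natural to ask whether a better kernel would make the inequality automatic. One could change the window, replace the outer product, or use triples in place of pairs.

We determine how far such changes can go. The *order* of a kernel is the number of responses it involves, and any finite number of additional predictor vectors is allowed. For polynomially bounded kernels that depend only on $p$ and $q$, where $1\le q<p$, we obtain the following.

| Predictor laws | Least order of an exhaustive kernel | Reference |
|---|---|---|
| continuous elliptical, $p>2q$ | exactly $2q$ | Theorems 3.1 and 4.1 |
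| continuous elliptical, $p=2q$ | at least $2q$ | Theorem 4.1 |
| continuous elliptical, $p<2q$ | no finite order | Theorem 4.1 |
| continuous, not necessarily elliptical | no finite order | Theorem 5.1 |

In particular, no kernel on pairs or triples is exhaustive under ellipticity once $q\ge2$. The lower bounds are our main results. They cover SCR with any window. They do not cover GCR itself, whose weight for a pair depends on an unbounded number of other responses.

The closest earlier work is that of Zhu and Zeng (2006). Their Fourier matrix has order two and is exhaustive for normal predictors under regularity conditions. Its extension to elliptical predictors (Zeng and Zhu, 2010) estimates the radial density by smoothing. Our results show that for $q\ge2$ no fixed pair kernel can replace that step. Other inverse-moment methods rely on conditional variance or coverage conditions (Li and Wang, 2007; Portier and Delyon, 2011; Liu, Zhang and Li, 2026), and exhaustiveness can also be obtained by nonparametric optimization (Yin and Li, 2011). For spherical predictors, Latourelle-Vigeant and Misiakiewicz (2026) give multi-step spectral algorithms, together with statistical-query and low-degree lower bounds as $p$ grows. We also use rotational symmetry and spherical harmonics, but our obstruction holds for fixed $p$ and unlimited sample size.

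## 2 Contour Matrices of Finite Order

Unless stated otherwise, $X$ is standardized to have mean $0$ and variance $I_p$, so that elliptical means spherical. Subscripts on $x$ denote coordinates, and $(X^{(i)},Y^{(i)})$ are independent copies of $(X,Y)$. We write $\mathcal O(U)$ for the group of orthogonal maps that fix $U^\perp$ pointwise.

**Definition 2.1** *A matrix of order $k$ is a functional*
$$M=E\,h\big(X^{(1)},\dots,X^{(K)};\,Y^{(1)},\dots,Y^{(k)}\big),\qquad k\le K<\infty, \tag{1}$$
*where $h$ is a polynomially bounded Borel function with values in the symmetric $p\times p$ matrices. It is exhaustive at a regression if its $q$ smallest eigenvalues are strictly below the others and their eigenvectors span $\mathcal S_{Y|X}$.*

Order is a variant of the degree of a functional in the sense of Halmos (1946). Methods that retain the largest eigenvalues are included by a change of sign. Exhaustiveness implies
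$$w^TMw>v^TMv\qquad\text{for all unit }v\in\mathcal S_{Y|X},\ w\perp\mathcal S_{Y|X}, \tag{2}$$
which is the analogue for $M$ of the assumption of Li, Zha and Chiaromonte.

SCR has order two. Once the law of $Y$ is fixed, SIR with finitely many slices has order two, while sliced versions of SAVE and of directional regression (Li and Wang, 2007) have order four.

**Example 2.1** Let $X$ be spherical with $\kappa=E(X_1^2X_2^2)<\infty$. Let $Y=X^TAX+\epsilon$, where $\epsilon$ is independent noise and $A=\mathrm{diag}(1,a,0,\dots,0)$. Then
$$E[(Y-EY)XX^T]=2\kappa A+(\kappa-1)(1+a)I_p .$$
PHD ranks directions by the square of this matrix. For normal $X$ we have $\kappa=1$, and the ranking is correct. For any $\kappa<1$, however close to $1$, a small $a>0$ puts the irrelevant directions ahead of the second relevant one. Section 4 shows that a difficulty of this kind arises for every kernel of low order.

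We now describe the kernel that attains the bound. Let $\omega=(\xi,t,\theta)$, where $(\xi,t)\sim N(0,I_{p+1})$ and $\theta$ is independent and uniform on $[0,2\pi]$. For fixed $\omega$, put
$$m(\omega)=E[X\cos(\xi^TX+tY+\theta)].$$
Under ellipticity, $m(\omega)$ lies in $\mathcal S_{Y|X}+\mathrm{span}(\xi)$. This is the inverse regression principle of Li (1991), applied to the response $(Y,\xi^TX)$. Take independent copies $\omega_1,\dots,\omega_q$ and form the $p\times2q$ matrix
$$A=\big(\xi_1,m(\omega_1),\dots,\xi_q,m(\omega_q)\big).$$
If its columns are linearly independent, their span contains $\mathcal S_{Y|X}$ by a dimension count. Every vector orthogonal to them is then an exact contour direction. We therefore define
$$D(A)=\det(A^TA)\,P_{\mathrm{span}(A)^\perp},\qquad C_q=E\,D(A). \tag{3}$$

Since $v^TD(A)v=\det[(v,A)^T(v,A)]$, the map $D$ is polynomial. Moreover, $C_q$ has order $2q$. Indeed, $\det[(v,A)^T(v,\tilde A)]$ is a quadratic form in $v$ that is linear in each column of $A$ and of $\tilde A$. Replace the $2q$ occurrences of $m$ by their integrands, evaluated at $2q$ independent observations, and integrate over $\omega_1,\dots,\omega_q$. This gives a kernel of the form (1).

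For a sample of size $n$ with unstandardized predictors, the procedure is as follows.

- Compute the sample mean $\bar X$ and variance $\widehat\Sigma$, and put $\widehat Z^{(i)}=\widehat\Sigma^{-1/2}(X^{(i)}-\bar X)$.
- Compute $\widehat C_q$ from (3), with $m$ replaced by $\hat m(\omega)=n^{-1}\sum_i\widehat Z^{(i)}\cos(\xi^T\widehat Z^{(i)}+tY^{(i)}+\theta)$.
- Multiply the eigenvectors of the $q$ smallest eigenvalues by $\widehat\Sigma^{-1/2}$, and let $\widehat S$ be their span.

## 3 Population-level Exhaustiveness

The next theorem needs no location structure or smoothness.

**Theorem 3.1** *Let $X$ be spherical and standardized, with $\Pr(X=0)=0$. Let $S$ be a dimension reduction subspace of least dimension $q$, where $1\le q<p/2$. Then $C_q=\lambda P_{S^\perp}$ for some $\lambda>0$. In particular, $C_q$ is exhaustive whenever the central subspace exists.*

PROOF. The law of $(X,Y)$ is invariant under the action of $\mathcal O(S^\perp)$ on $X$. Put $\eta=P_{S^\perp}\xi$. The vector $m(\omega)$ is fixed by every element of $\mathcal O(S^\perp)$ that fixes $\eta$. Hence, for $\eta\ne0$,
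$$m(\omega)=\kappa(\omega)\xi+d(\omega),\qquad d(\omega)\in S,$$
where the scalar $\kappa$ and the vector $d$ are continuous in $\omega$. For $v\in S$, the $2q+1$ columns of $(v,A)$ almost surely lie in a space of dimension at most $2q$. Thus $C_qv=0$. Also, $C_q$ commutes with $\mathcal O(S^\perp)$, so $C_q=\lambda P_{S^\perp}$. Taking traces gives
$$(p-q)\lambda=(p-2q)\,E\det(A^TA).$$

We claim that the vectors $d(\omega)$ span $S$. Suppose instead that a unit vector $v\in S$ is orthogonal to all of them. For every $w\perp S$,
$$(v^Tm)(w^T\xi)-(w^Tm)(v^T\xi)=(v^Td)(w^T\xi)=0 .$$
Since $m=\nabla_\xi E\sin(\xi^TX+tY+\theta)$, the characteristic function of $(X,Y)$ is invariant under rotations in the plane of $v$ and $w$. These rotations and $\mathcal O(S^\perp)$ generate $G=\mathcal O(S^\perp+\mathrm{span}(v))$. The law of $(X,Y)$ is therefore invariant under $G$.

Let $S'=S\cap v^\perp$, fix $y$, and write $\Pr(Y\le y\mid X)=F(P_{S'}X,v^TX)$. By invariance and Fubini's theorem, almost surely
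$$F(P_{S'}X,v^TOX)=F(P_{S'}X,v^TX)\qquad\text{for Haar-almost every }O\in G .$$
Given $X$, the variable $v^TOX$ has a positive density on $(-R,R)$, where $R=\|X-P_{S'}X\|>0$ almost surely. Consequently
$$\Pr(Y\le y\mid X)=\lim_{N\to\infty}N\int_0^{1/N}F(P_{S'}X,s)\,ds .$$
The right side is a function of $P_{S'}X$. Thus $S'$ is a dimension reduction subspace, contrary to the minimality of $q$. This proves the claim.

Choose $\omega_1,\dots,\omega_q$ so that the vectors $d(\omega_i)$ are linearly independent. Since $p-q\ge q$, a small perturbation also makes $\eta_1,\dots,\eta_q$ linearly independent. Then $A$ has rank $2q$ at this point and in a neighborhood of it, so $\lambda>0$. □

**Corollary 3.1** *Let $X$ be elliptical, with nonsingular variance, finite fourth moments and no atom at its mean. If $\mathcal S_{Y|X}$ exists and has dimension $q$, where $1\le q<p/2$, then $\|P_{\widehat S}-P_{\mathcal S_{Y|X}}\|=O_P(n^{-1/2})$.*

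PROOF. Let $Z^{(i)}$ be the exactly standardized predictors. Define $m$ and $C_q$ from their law, and let $\tilde m$ be the version of $\hat m$ computed from them. Then $E\|\tilde m(\omega)-m(\omega)\|^2\le p/n$.

We have $\|\widehat Z^{(i)}-Z^{(i)}\|\le\delta_n(1+\|Z^{(i)}\|)$ with $\delta_n=O_P(n^{-1/2})$. Hence $\|\hat m(\omega)-\tilde m(\omega)\|\le(1+\|\xi\|)\,O_P(n^{-1/2})$, uniformly in $\omega$. Both $\|m\|$ and $\|\hat m\|$ are at most $\sqrt p$, and $D$ is polynomial. Integrating over the $\omega_i$ gives $\widehat C_q-C_q=O_P(n^{-1/2})$. The result follows from the eigenvalue gap $\lambda>0$ and the $\sqrt n$-consistency of $\widehat\Sigma$. □

## 4 Limits to Exhaustiveness

Let $\gamma=N(0,I_p)$ and fix $0<\delta<1$. Let $\mathcal N_\delta$ be the class of standardized laws $\mu$ for which $d\mu/d\gamma$ is smooth and $\sup|d\mu/d\gamma-1|<\delta$. Let $\mathcal E_\delta$ consist of its spherical members. We consider the location model
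$$Y=f(X)+\epsilon,\qquad X\sim\mu,\quad \epsilon\sim N(0,1),\quad \epsilon\perp\!\!\!\perp X. \tag{4}$$
We call (4) a *test regression* if $f(x)=f_0(P_Sx)$, where $\dim S=q$ and $f_0$ is a nonzero smooth function of compact support on $S$. Its central subspace is $S$.

**Theorem 4.1** *Let $1\le q<p$, and let $M$ have order $k$. Suppose that (a) $k<2q$, or (b) $p<2q$. Then (2) fails, and so $M$ is not exhaustive, at some regression (4) with $\mu\in\mathcal E_\delta$, bounded smooth $f$, and structural dimension $q$.*

*More precisely, at least one of the following holds.*

*(i) Reversal. At some test regression with $\mu\in\mathcal E_\delta$, there are unit vectors $v\in S$ and $w\perp S$ with $w^TMw<v^TMv$.*

*(ii) Tie. We have $e_p^TMe_p=e_1^TMe_1$ for every $\mu\in\mathcal E_\delta$ and every polynomially bounded Borel $f$ in the following class $\mathcal C$.*

- *In case (a) with $q\ge2$, $\mathcal C$ consists of the functions of $(x_1^2,x_2)$ and the functions*
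$$f_+(x_1^2,x_2)\,I(x_2>0)+f_-(x_2,\dots,x_q)\,I(x_2\le0).$$
- *In case (a) with $q=1$, it consists of the functions of $x_1$.*
- *In case (b), it consists of the functions of $(x_1^2+\dots+x_{p-q}^2,\ x_{p-q+1},\dots,x_q)$.*

For example, suppose a kernel of order less than $2q$ distinguishes the relevant direction from the irrelevant ones when $Y=X_1^2+\epsilon$ and $X$ is normal. Then it strictly prefers an irrelevant direction to a relevant one in some smooth $q$-index regression with a nearly normal elliptical predictor.

The idea of the proof is as follows. The absence of reversals forces certain identities. Because the radial law is unknown, these identities survive multiplication by $\|x\|^2$. We can then trade $x_1^2$ for $\|x\|^2-x_2^2-\dots-x_p^2$, and the dependence on $x_1$ disappears. Until the end of the proof, we assume that (i) fails.

**Reduction to multilinear forms.** Integrating $h$ over the normal errors gives a continuous function of the values $f(X^{(i)})$. Hence $M$ is continuous under convergence in measure of regression functions with a common polynomial bound. By approximation,
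$$w^TMw\ge v^TMv\qquad\text{for unit }v\in S,\ w\perp S, \tag{5}$$
whenever $\dim S=q$, $\mu\in\mathcal E_\delta$, and $f$ is a polynomially bounded Borel function of $P_Sx$.

Replace $h$ by its Haar average $\int O^Th(Ox^{(1)},\dots,Ox^{(K)};y)\,O\,dO$. The new value of $w^TMw-v^TMv$ is the average of the corresponding old values over all rotations of the regression. Those values are nonnegative and continuous in $O$. Thus (5) is preserved, and a tie for the new kernel implies a tie for the old one. We may therefore assume that $h$ is equivariant.

Fix distinct numbers $c_0,\dots,c_L$ and positive weights $\pi_0,\dots,\pi_L$ summing to one. Put $N_l=N(c_l,1)$. For $g=(g^1,\dots,g^L):\mathbb R^p\to\mathbb R^L$, consider
$$Y\mid X=x\ \sim\ \sum_{l=0}^L\pi_lN_l+\sum_{l=1}^Lg^l(x)(N_l-N_0). \tag{6}$$
Whenever the mixture weights are nonnegative, expanding (1) gives $M=\sum_{j=0}^kT_j^\mu(g,\dots,g)$. Here $T^\mu_j$ is a symmetric $j$-linear form
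$$T_j^\mu(g_1,\dots,g_j)=\int H_j(x^{(1)},\dots,x^{(K)})\big[g_1(x^{(1)}),\dots,g_j(x^{(j)})\big]\,d\mu^K . \tag{7}$$
The values of $H_j$ are $j$-linear maps from $\mathbb R^L$ to symmetric matrices. The function $H_j$ is polynomially bounded, equivariant, and independent of $\mu$. Thus $T_j^\mu$ extends continuously to $L^2(\gamma;\mathbb R^L)$, and
$$T_j^\mu(g_1\circ O^T,\dots,g_j\circ O^T)=O\,T_j^\mu(g_1,\dots,g_j)\,O^T . \tag{8}$$

Let $\mathcal F(U)$ be the space of functions in $L^2(\gamma;\mathbb R^L)$ that depend only on $P_Ux$. If $\dim S=q$ and $g\in\mathcal F(S)$ has small supremum norm, then
$$\sum_{j=0}^k\big\{w^TT_j^\mu(g,\dots,g)w-v^TT_j^\mu(g,\dots,g)v\big\}\ge0\qquad\text{for unit }v\in S,\ w\perp S. \tag{9}$$
To see this, partition $S$ into small cubes. Split each cube into $L+1$ pieces whose probabilities equal the integrals over that cube of the mixture weights in (6). The regression function equal to $c_l$ on the $l$th pieces satisfies (5). It also has the form (6), with a function $g_*$ bounded by one in each coordinate. As the mesh tends to zero, $g_*$ converges weakly to $g$ in $L^2(\mu)$, and its tensor powers converge weakly to those of $g$. Since $H_j$ is square integrable, (9) follows.

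Our first lemma passes from densities to finitely supported measures while respecting standardization. We state it for two settings, the second for use in Section 5.

- $\Omega=(0,\infty)$, $c(r)=r^2-p$, and $\mathcal P$ is the set of laws of $\|X\|$ under $\mathcal E_\delta$.
- $\Omega=\mathbb R^p$, the vector $c(x)$ lists the $x_i$ and the distinct entries of $xx^T-I_p$, and $\mathcal P=\mathcal N_\delta$.

Let $N$ be the dimension of $c$. For $z=(z_0,\dots,z_N)\in\Omega^{N+1}$, define the signed combination of point masses
$$\nu_z=\sum_{i=0}^N(-1)^i\det\big(c(z_l)\big)_{l\ne i}\,\delta_{z_i}.$$
For $\mathbf z=(z^1,\dots,z^K)$, put $J_{\mathbf z}(\Lambda)=\int\Lambda\,d\nu_{z^1}\cdots d\nu_{z^K}$.

**Lemma 4.1** *Let $\Lambda$ be a symmetric, polynomially bounded Borel function on $\Omega^K$. Then $\int\Lambda\,d\tau^K=0$ for all $\tau\in\mathcal P$ if and only if $J_{\mathbf z}(\Lambda)=0$ for Lebesgue-almost every $\mathbf z$.*

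PROOF. Let $\tau_0\in\mathcal P$ correspond to $\gamma$. Let $\mathcal V$ be the linear space of measures $b\tau_0$ such that $b$ is a constant plus a function in $C_c^\infty(\Omega)$ and $\int cb\,d\tau_0=0$. If $b$ is uniformly close to $1$, then $b\tau_0$ is a positive multiple of a member of $\mathcal P$. By polarization, the first condition therefore implies that $\Lambda$ integrates to zero against every product of $K$ members of $\mathcal V$.

Expanding a determinant with a repeated row shows that $\int c\,d\nu_z=0$. Hence $\int\nu_z\alpha(z)\,dz\in\mathcal V$ for every $\alpha\in C_c^\infty(\Omega^{N+1})$. Thus $J_{\mathbf z}(\Lambda)$ integrates to zero against all products of test functions, and so vanishes almost everywhere.

Conversely, put $W(z)=\det(c(z_1),\dots,c(z_N))$. For $\tau\in\mathcal P$,
$$\int\nu_z\,W(z)\,d\tau^{N+1}(z)=\Big(\int W^2\,d\tau^{N+1}\Big)\,\tau,$$
because the terms with $i\ge1$ are linear in $c(z_0)$, which has mean zero. The factor on the right is positive, and $\tau$ has a density. Fubini's theorem gives $\int\Lambda\,d\tau^K=0$. □

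The next lemma is where the unknown radial law enters.

**Lemma 4.2** *Let $1\le\dim U\le p-1$, let $B$ be a symmetric matrix, and let $g_1,\dots,g_j$ be $\mathbb R^L$-valued polynomials. Suppose that*
$$\mathrm{tr}\big\{B\,T_j^\mu(\psi g_1,g_2,\dots,g_j)\big\}=0$$
*for all $\mu\in\mathcal E_\delta$ and all scalar polynomials $\psi$ in $P_Ux$. Then the same holds with $g_1$ replaced by $\|x\|^2g_1$.*

PROOF. Let $\sigma_r$ be the uniform probability measure on the sphere of radius $r$. For a scalar polynomial $\chi$, let $\Lambda_\chi(r_1,\dots,r_K)$ be the symmetrization of
$$\int\chi(x^{(1)})\,\mathrm{tr}\big\{B\,H_j[g_1(x^{(1)}),\dots,g_j(x^{(j)})]\big\}\,d\sigma_{r_1}\cdots d\sigma_{r_K}.$$
Apply Lemma 4.1 to each monomial in $P_Ux$. For almost every $\mathbf z$, we obtain $J_{\mathbf z}(\Lambda_\psi)=0$ for all $\psi$ simultaneously. Fix such a $\mathbf z$, and let $\rho_1>\rho_2>\cdots$ be the finitely many radii occurring in it. Then
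$$J_{\mathbf z}(\Lambda_\chi)=\sum_i\int\chi\,Q_i\,d\sigma_{\rho_i}$$
for functions $Q_i$ that do not depend on $\chi$.

We claim that each $Q_i$ is a polynomial on its sphere. Let $H$ be a matrix-valued component of $H_j$, and fix $r_2,\dots,r_K$. For a polynomial $\Pi$ in $x^{(2)},\dots,x^{(K)}$, put
$$E_\Pi(x)=\int H(x,x^{(2)},\dots,x^{(K)})\,\Pi\,d\sigma_{r_2}\cdots d\sigma_{r_K}.$$
Equivariance gives $E_\Pi(Ox)=OE_{\Pi\circ O}(x)O^T$. As $\Pi$ ranges over polynomials of bounded degree, the entries of $E_\Pi$ therefore span a finite-dimensional, rotation-invariant space of bounded functions on the sphere. Such a space consists of finite sums of spherical harmonics. Each $Q_i$ is a finite combination of these entries multiplied by components of $g_1$, which proves the claim.

With $d=\dim U$, the image of $Q_i\,d\sigma_{\rho_i}$ under $P_U$ has density
$$\bar Q_i(u)\,(\rho_i^2-\|u\|^2)^{(p-d-2)/2}\,I(\|u\|<\rho_i).$$
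Here $\bar Q_i$ is a polynomial, being a constant times the average of $Q_i$ over the fiber above $u$. The sum of these densities has compact support and annihilates every polynomial, so it is zero.

Only the first term is present on $\rho_2<\|u\|<\rho_1$. Hence $\bar Q_1$ vanishes there, and therefore everywhere. Repeating the argument shows that every $\bar Q_i$ is zero. It follows that
$$J_{\mathbf z}(\Lambda_{\|x\|^2\psi})=\sum_i\rho_i^2\int\psi\,Q_i\,d\sigma_{\rho_i}=0 .$$
The converse part of Lemma 4.1 completes the proof. □

By the symmetry of $T_j^\mu$, the lemma applies to any argument, and it can be applied repeatedly. We say that a symmetric matrix $T$ is *scalar on* a subspace $W$ if $w^TTw$ is the same for all unit $w\in W$.

**Lemma 4.3** *Let $\dim U\le q-1$, $1\le j\le k$, and $g_2,\dots,g_j\in\mathcal F(U)$. Then $T_j^\mu(g_1,\dots,g_j)$ is scalar on $U^\perp$ for every $g_1\in L^2(\gamma;\mathbb R^L)$ and every $\mu\in\mathcal E_\delta$.*

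PROOF. Take a unit vector $v\perp U$ and put $U'=U+\mathrm{span}(v)$. Choose a $q$-dimensional $S\supset U'$ and a unit vector $w\perp S$. Let $g\in\mathcal F(U)$ have small supremum norm, and let $g_1\in\mathcal F(U')$ be bounded.

The left side of (9), evaluated at $g+tg_1$, is nonnegative for small $|t|$. By (8) it vanishes at $t=0$, so its derivative there is zero. Separating the homogeneous terms in $g$ and polarizing gives $w^TTw=v^TTv$ for $T=T^\mu_j(g_1,\dots,g_j)$. By continuity, the arguments need not be bounded.

Since $T$ also commutes with $\mathcal O(U'^\perp)$, it is scalar on $U^\perp$. As $v$ varies, the spaces $\mathcal F(U')$ contain all sine and cosine waves, so they span a dense subspace. Being scalar on $U^\perp$ is a closed linear condition, and the lemma follows. □

From now on, $S=\mathrm{span}(e_1,\dots,e_q)$ and
$$\Gamma_j^\mu=e_p^TT_j^\mu e_p-e_1^TT_j^\mu e_1 .$$
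By (8), $\Gamma_0^\mu=0$. The last lemma uses the familiar fact that extreme monomials of a nonnegative polynomial have even exponents (see Reznick, 1978).

**Lemma 4.4** *Consider a family of functions in $\mathcal F(S)$, called atoms, each with a nonnegative integer weight. Suppose that bounded functions are dense in their closed span $\mathcal G$, and that some $\Gamma_j^\mu$ is nonzero on $\mathcal G$. Over all $\mu\in\mathcal E_\delta$ and all tuples of atoms with $\Gamma_j^\mu\ne0$, let $j$ be least. For this $j$, let $\ell$ be the least total weight. Then $j$ and $\ell$ are even, and they are attained by a tuple of the form $(\psi_1,\psi_1,\dots,\psi_{j/2},\psi_{j/2})$.*

PROOF. The forms of degree below $j$ vanish on $\mathcal G$. Applying (9) to $sg$ and letting $s\downarrow0$ gives $\Gamma_j^\mu(g,\dots,g)\ge0$ for bounded $g\in\mathcal G$, and hence for all $g\in\mathcal G$.

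Take a minimizing $\mu$ and tuple $(g_1,\dots,g_j)$, with weights $n_1,\dots,n_j$. The polynomial
$$Q(t)=\Gamma_j^\mu\Big(\sum_it_ig_i,\dots,\sum_it_ig_i\Big)$$
is nonnegative. Give $t_i$ the weight $n_i$. Then all monomials of $Q$ have weight at least $\ell$, and $t_1\cdots t_j$ has weight $\ell$ and a nonzero coefficient. The part of weight $\ell$ equals $\lim_{s\downarrow0}s^{-\ell}Q(s^{n_1}t_1,\dots,s^{n_j}t_j)$, so it is nonnegative and nonzero.

Taking the leading term in each variable in turn preserves nonnegativity. It therefore leaves a monomial of weight $\ell$ with even exponents. The coefficient of this monomial is a positive multiple of $\Gamma_j^\mu$ at a tuple of the required form. □

PROOF OF THEOREM 4.1. In each case we show that all the forms $\Gamma_j^\mu$ vanish on a suitable space $\mathcal G$.

*Case (a), $q=1$.* Here $k\le1$, and Lemma 4.3 with $U=\{0\}$ gives the assertion for $\mathcal G=\mathcal F(S)$.

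*Case (a), $q\ge2$.* Let $\phi$ range over $\mathbb R^L$-valued polynomials in one variable. We use two kinds of atoms:

- *active* atoms $x_1^{2n}\phi(x_2)$ with $n\ge1$, each of weight one;
- *passive* atoms $\phi(\xi^Tx)$ with $\xi\in\mathrm{span}(e_2,\dots,e_q)$, each of weight zero.

Powers of linear forms span all polynomials. Hence $\mathcal G$ is the closed span of the square-integrable functions of $(x_1^2,x_2)$ and those of $(x_2,\dots,x_q)$.

Suppose that some form is nonzero on $\mathcal G$, and let $(g_1,\dots,g_j)$ be the paired tuple supplied by Lemma 4.4. By (8), a tuple of passive atoms gives zero, so $\ell\ge2$. We list the active atoms first. Since $j$ is even and less than $2q$, the directions of the passive atoms span a space $V$ with
$$\dim V\le(j-\ell)/2\le q-1-\ell/2 . \tag{10}$$
We claim that
$$\Gamma_j^\mu\big(\phi(\eta^Tx),g_2,\dots,g_j\big)=0\qquad\text{for all }\mu\in\mathcal E_\delta,\ \eta\perp e_1\text{ and }\phi. \tag{11}$$

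First let $\ell=2$. The active atom $g_2$ is a sum of polynomials $\tilde\phi(\zeta^Tx)$ with $\zeta\in\mathrm{span}(e_1,e_2)$. It suffices to treat one summand, so let
$$T=T_j^\mu\big(\phi(\eta^Tx),\tilde\phi(\zeta^Tx),g_3,\dots,g_j\big).$$
By (10), $\dim V\le q-2$. Lemma 4.3, with the first argument left free, shows that $T$ is scalar on $(V+\mathrm{span}(\zeta))^\perp$, which contains $e_p$. With the second argument left free, it shows that $T$ is scalar on $(V+\mathrm{span}(\eta))^\perp$, which contains $e_1$. These two spaces share a unit vector, because $\dim V+2\le q<p$. Hence $e_p^TTe_p=e_1^TTe_1$.

Now let $\ell\ge4$, so that $\dim V\le q-3$, and put $T=T_j^\mu(\phi(\eta^Tx),g_2,\dots,g_j)$. Choose a $(q-1)$-dimensional space $U\subset e_1^\perp$ containing $V$, $e_2$ and $\eta$. Choose a unit vector $w$ orthogonal to $U$ and to $e_1$. By Lemma 4.3, $T$ is scalar on $(V+\mathrm{span}(e_1,e_2))^\perp$, so $e_p^TTe_p=w^TTw$.

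There is an orthogonal map that fixes $e_1$ and $e_2$, takes $U$ to $\mathrm{span}(e_2,\dots,e_q)$, and takes $w$ to $e_p$. By (8), it turns $w^TTw-e_1^TTe_1$ into the value of $\Gamma_j^\mu$ at a tuple of atoms of weight $\ell-1$. This value is zero by the minimality of $\ell$, and (11) is proved.

By linearity, (11) holds with any polynomial in $x_2,\dots,x_p$ as first argument. By Lemma 4.2 with $U=e_1^\perp$, it still holds after that polynomial is multiplied by any power of $\|x\|^2$. But
$$g_1=x_1^{2n}\phi(x_2)=\big(\|x\|^2-x_2^2-\dots-x_p^2\big)^n\phi(x_2)$$
is a sum of such products. Hence $\Gamma_j^\mu(g_1,\dots,g_j)=0$ for every $\mu\in\mathcal E_\delta$, a contradiction.

*Case (b).* Write $x=(a,u,b)$, with $a,b\in\mathbb R^{p-q}$ and $u\in\mathbb R^{2q-p}$. The atoms are now $\|a\|^{2n}\phi(u)$, of weight $n\ge0$, where $\phi$ is an $\mathbb R^L$-valued polynomial. Thus $\mathcal G$ consists of the square-integrable functions of $(\|a\|^2,u)$.

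Suppose that some form is nonzero on $\mathcal G$. Lemma 4.4 gives a minimizing $\mu$ and a tuple $g_i=\|a\|^{2n_i}\phi_i(u)$, with $\ell=\sum_i n_i$ even. The forms of degree $j$ vanish on all tuples of smaller weight, for every law in $\mathcal E_\delta$. Apply Lemma 4.2 with $U$ equal to the $u$-space, which is nonzero because $p<2q$. It shows that these values remain zero when the arguments are multiplied by powers of $\|x\|^2$.

Put $\tilde g_i=\|b\|^{2n_i}\phi_i(u)$, and expand each argument using
$$-\|b\|^2=\|a\|^2+\|u\|^2-\|x\|^2 .$$
All terms of weight below $\ell$ vanish, so
$$(-1)^\ell\,\Gamma_j^\mu(\tilde g_1,\dots,\tilde g_j)=\Gamma_j^\mu(g_1,\dots,g_j).$$
On the other hand, apply (8) to a permutation that exchanges the blocks $a$ and $b$ and interchanges $e_1$ and $e_p$. This gives
$$\Gamma_j^\mu(\tilde g_1,\dots,\tilde g_j)=-\Gamma_j^\mu(g_1,\dots,g_j).$$
Since $\ell$ is even, $\Gamma_j^\mu(g_1,\dots,g_j)=0$, a contradiction.

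*Conclusion.* Suppose that $f\in\mathcal C$ takes finitely many values $c_0,\dots,c_L$. Then (4) has the form (6) with $g^l=I(f=c_l)-\pi_l$, and in each case $g\in\mathcal G$. This gives the tie for such $f$. Rounding and truncation extend it to all polynomially bounded $f\in\mathcal C$, which proves (ii).

It remains to find a bounded smooth $f\in\mathcal C$ whose central subspace is $S$. In case (b), and for $q=1$, take a radial bump function on $S$. In case (a) with $q\ge2$, take the sum of two bump functions. The first is a function of $(x_1,x_2)$, even in $x_1$ and supported in $x_2>0$. The second is a function of $(x_2,\dots,x_q)$, supported in $x_2<0$. The gradients of $f$ span $S$, so the tie violates (2). □

In practice, slices and thresholds are often chosen from the distribution of the response. Such tuning does not remove the obstruction.

**Corollary 4.1** *Let $1\le q<p$, and let the kernel $h=h_F$ depend arbitrarily on the law $F$ of $Y$. Suppose that every $h_F$ has order less than $2q$, or that $p<2q$ and every $h_F$ has finite order. Then (2) fails at some regression (4) with $\mu\in\mathcal E_\delta$, a $\{0,1\}$-valued $f$, and structural dimension $q$.*

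PROOF. Replace the bump functions above by indicators of balls. This gives an indicator $f^*\in\mathcal C$ of structural dimension $q$. Take $L=1$, $c_0=0$, $c_1=1$ and $\pi_1=\gamma(f^*=1)$. Fix the kernel belonging to $F=\pi_0N_0+\pi_1N_1$.

Suppose that (2) never fails. Then this kernel satisfies (2) at all indicator regressions of structural dimension $q$ with $\mu\in\mathcal E_\delta$ and $\mu(f=1)=\pi_1$. That family is invariant under rotations, so the Haar average of the kernel also satisfies (2) on it.

In (6), use $g-\int g\,d\mu$ in place of $g$. Writing each integral by means of an extra predictor vector gives an expansion of the form (7), with a larger $K$ and no increase in degree. Property (8) still holds.

The approximating indicators used to prove (9) now have mean exactly $\pi_1$. They have structural dimension $q$ if, in one cube, the piece on which they equal one is a smaller concentric cube. Hence (9) also holds.

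The vanishing of the forms on $\mathcal G$ was deduced from (7)–(9) alone. Taking $\mu=\gamma$ and $g=f^*$ therefore gives a tie, a contradiction. □

## 5 Robustness against Non-ellipticity

Outside the elliptical family, no choice of order helps. It is impossible even to keep the central subspace invariant under $M$, except trivially.

**Theorem 5.1** *Let $1\le q<p$, and let $M$ have any finite order. Suppose that $MS\subset S$ at every test regression with $\mu\in\mathcal N_\delta$. Then $M$ is a multiple of $I_p$ at every regression (4) with $\mu\in\mathcal N_\delta$ and bounded Borel $f$. In particular, no matrix of finite order is exhaustive at all these test regressions.*

PROOF. Let $\Lambda_f$ be the symmetrization in $x^{(1)},\dots,x^{(K)}$ of
$$E\,h\big(x^{(1)},\dots,x^{(K)};\,f(x^{(1)})+\epsilon_1,\dots,f(x^{(k)})+\epsilon_k\big).$$
We use the second setting of Lemma 4.1. The matrix $J_{\mathbf z}(\Lambda_f)$ depends on $f$ only through its values at the finitely many points of $\mathbf z$, and it is continuous in those values.

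Choose a countable dense set of $q$-dimensional subspaces $S$. For each, choose a countable set of nonzero functions that is uniformly dense in $C_c^\infty(S)$. Apply Lemma 4.1 to the entries of $P_{S^\perp}\Lambda_fP_S$. For almost every $\mathbf z$, it gives $J_{\mathbf z}(\Lambda_f)S\subset S$ for all the chosen pairs $(S,f)$.

For almost every $\mathbf z$, the points of $\mathbf z$ also have distinct projections on every chosen $S$. The functions chosen for $S$ can then approximate any prescribed values at these points. Hence $J_{\mathbf z}(\Lambda_f)S\subset S$ for every function $f$ and every chosen $S$. By density, the same holds for every $q$-dimensional $S$.

Every line is an intersection of $q$-dimensional subspaces, so $J_{\mathbf z}(\Lambda_f)$ is a multiple of $I_p$. The converse part of Lemma 4.1, applied to the traceless part of $\Lambda_f$, completes the proof. □

## 6 Conclusions

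Under ellipticity and for $p>2q$, a single U-statistic followed by a spectral decomposition can be exhaustive with no threshold and no coverage assumption. To do so it must combine $2q$ responses at a time, so pairs suffice only for a single index. For $p<2q$, or without ellipticity, no fixed kernel of finite order is exhaustive. These limits apply in arbitrarily small neighborhoods of the normal distribution, although at the normal distribution itself pairs suffice for every $q$.

The lower bounds concern matrices of the form (1). They are not bounds on computing time or sample size, and they do not restrict procedures that smooth, iterate or optimize. They show that an exhaustive method must either use higher-order kernels or leave this form, as GCR does with its cylinders.

We have not settled the case $p=2q$ beyond the bound $k\ge2q$. Theorem 3.1 cannot extend to it for any matrix. Indeed, if $X$ is uniform on the sphere of radius $\sqrt p$, then $X_1^2+\dots+X_q^2=p-X_{q+1}^2-\dots-X_p^2$, and this regression function has two orthogonal dimension reduction subspaces of least dimension. Whether some finite order suffices at $p=2q$ for elliptical predictors with positive densities remains open.
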